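# Convex Bregman Distances to Convex Sets and Joint Convexity up to a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of steered sequential Bregman projections assumes that the Bregman distance from a point to each constraint set is a convex function of the point. Joint convexity of the Bregman distance guarantees this, and we ask how much joint convexity is necessary. If the distances to all hyperplanes meeting the zone are convex, then the Bregman distance satisfies Jensen's inequality up to a factor of two. This factor is best possible in every dimension, even for smooth Legendre functions whose distances to all convex sets are convex. For Legendre functions with the latter property, the factor is one if the function is a direct sum or its zone contains a line. Every other zone that carries such a function carries one whose Bregman distance is not jointly convex. On bounded strictly convex zones, these functions give steered methods that stay in the zone and minimize the proximity function of an inconsistent problem, provided that each set meets the zone and the steering parameters are scaled down sufficiently.

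## 1 Introduction

A *convex feasibility problem* asks for a common point of closed convex sets $Q_0,\dots,Q_{m-1}\subseteq R^n$. When the sets come from noisy data there may be no such point, and one looks instead for a minimizer of a *proximity function*. See Bauschke and Borwein [1] and Censor and Zenios [8] for background on projection methods.

Let $f$ be a differentiable, strictly convex function on a nonempty open convex set $S\subseteq R^n$, called its *zone*. The associated *Bregman distance* is

$$D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle, \tag{1}$$

and the distance from $x\in S$ to a convex set $\Omega$ that meets $S$ is

$$d_\Omega^f(x):=\inf\{D_f(z,x)\mid z\in\Omega\cap S\}. \tag{2}$$

A point attaining the infimum is the *Bregman projection* $P_\Omega^f(x)$. Censor, De Pierro and Zaknoon [7] minimize the proximity function $\sum_i d_{Q_i}^f$ by the steered sequential method

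$$x^{k+1}=x^k+\sigma_k\nabla^2f(x^k)\left(P^f_{Q_{i(k)}}(x^k)-x^k\right),\qquad i(k)=k\bmod m. \tag{3}$$

Their analysis [7, Theorem 16] requires the functions $d_{Q_i}^f$ to be convex. They verify this for the entropy, and observe after [7, Lemma 23] that it holds for all convex sets whenever $D_f$ is *jointly convex*, that is, convex on $S\times S$.

Joint convexity is also the working hypothesis of Byrne and Censor [6] and of Bauschke, Combettes and Noll [4]. Convexity of the individual distances is assumed in the recent steered method of Dey, Gibali and Reich [9]. Joint convexity itself is well studied. Bauschke and Borwein [3] gave differential criteria for it and for the weaker property of convexity in each variable separately, and Pitrik and Virosztek [14] treated trace functions of matrices.

The converse implication does not seem to have been examined. Suppose that $f$ meets the convexity hypothesis of [7] for every feasibility problem. Must $D_f$ be jointly convex? If not, how badly can joint convexity fail, and does the failure grow with the dimension?

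We prove that under this assumption

$$D_f\Big(\sum_i\lambda_iz^i,\sum_i\lambda_ix^i\Big)\le 2\sum_i\lambda_iD_f(z^i,x^i) \tag{4}$$

for every finite convex combination. In no dimension can the factor $2$ be reduced. For Legendre functions we also determine the zones on which it can be replaced by $1$. Leaving aside zones on which the assumption is never satisfied, these are exactly the zones that contain a line.

The closest earlier results known to us are one-dimensional. On the real line, hyperplanes are points, and the distinction between separate and joint convexity is made in [3]. In that dimension (4) is a relative of the classical fact that a quasiconcave function, in the sense of interpolation theory, is within a factor of two of its least concave majorant [5, Chapter 2]. The main point here is that distances to hyperplanes preserve this factor in all dimensions, and that they do not improve it.

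Section 2 proves (4). Section 3 gives a necessary and sufficient second-order condition for a smooth Legendre function to have convex distances to all convex sets. We use it in Section 4 to show that the factor $2$ is sharp, and in Section 5 to identify the zones that force joint convexity. Section 6 returns to the method (3).

## 2 The Jensen Inequality for Bregman Distances

Throughout, $f$ and $S$ are as in the Introduction. We write $\nabla^jf(x)[\cdot,\dots,\cdot]$ for the $j$-th derivative as a multilinear form, and $\preceq$ for the order on symmetric matrices.

**Definition 1** *The function $f$ has* **convex set distances** *if $d_\Omega^f$ is convex on $S$ for every convex set $\Omega$ that meets $S$.*

**Definition 2** *The* **Jensen constant** *$\kappa(f)\in[1,+\infty]$ is the smallest $\kappa$ such that*

$$D_f\Big(\sum_{i=1}^N\lambda_iz^i,\sum_{i=1}^N\lambda_ix^i\Big)\le\kappa\sum_{i=1}^N\lambda_iD_f(z^i,x^i) \tag{5}$$

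*for all $N$, all $z^i,x^i\in S$ and all $\lambda_i\ge0$ with $\sum_i\lambda_i=1$.*

Thus $\kappa(f)=1$ means that $D_f$ is jointly convex. The first-order optimality condition in (2) says that, for $z\in\Omega\cap S$,

$$d_\Omega^f(x)=D_f(z,x)\iff\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\ \text{ for all }y\in\Omega. \tag{6}$$

Our main inequality needs convexity only for the distances to hyperplanes.

**Theorem 3** *Assume that $d_H^f$ is convex on $S$ for every hyperplane $H$ that meets $S$. Then $f$ is twice continuously differentiable, its Hessian is positive definite, and $\kappa(f)\le2$.*

The proof rests on two propositions. For smooth $f$, the computation in the first one is the criterion for separate convexity in [3].

**Proposition 4** *Under the assumption of Theorem 3, $f\in C^2(S)$, the Hessian of $f$ is positive definite, and*

$$\theta\,\nabla^2f\big(\theta x+(1-\theta)z\big)\preceq\nabla^2f(x)\qquad\text{for all }x,z\in S,\ 0\le\theta\le1. \tag{7}$$

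**Proof.** Fix $z\in S$. Every hyperplane $H$ through $z$ satisfies $d_H^f(x)\le D_f(z,x)$. By (6), equality holds when $\nabla f(z)-\nabla f(x)$ is orthogonal to $H$. Hence $D_f(z,\cdot)$ is a supremum of convex functions, and is convex.

Suppose first that $f$ is smooth. The Hessian of $D_f(z,\cdot)$ at $y$ is $\nabla^2f(y)+\nabla^3f(y)[y-z]$. At $y=z+\theta(x-z)$ this is the derivative in $\theta$ of the left-hand side of (7). That side is therefore nondecreasing in $\theta$, which gives (7).

In general, convolve $f$ with nonnegative mollifiers whose supports shrink to the origin. The Bregman distance of each convolution $f_\nu$ is an average of the functions $D_f(z-y,x-y)$, so it is convex in $x$. Thus, for large $\nu$, the function $f_\nu$ satisfies (7) on any given compact convex subset of $S$.

Take a closed ball of radius $2\delta$ in $S$, and distinct points $x,y$ of the concentric ball $U$ of radius $\delta$. Applying (7) with $z=y+\delta(y-x)/\|y-x\|$ gives

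$$\nabla^2f_\nu(y)\preceq\big(1+\|y-x\|/\delta\big)\nabla^2f_\nu(x). \tag{8}$$

The gradients of the $f_\nu$ are uniformly bounded on $U$, so the divergence theorem bounds the integrals of $\operatorname{tr}\nabla^2f_\nu$ over $U$. By (8), these positive semidefinite Hessians are uniformly bounded and uniformly Lipschitz on $U$. The Arzelà–Ascoli theorem shows that $f\in C^2(S)$, and (7) and (8) pass to the limit.

Finally, if $\nabla^2f(x)[v,v]=0$ for some $v\ne0$, then (8) gives the same equality near $x$. This contradicts strict convexity. ■

**Proposition 5** *Under the assumption of Theorem 3, inequality (5) holds for $N=2$ with $\kappa=2$.*

**Proof.** Put $v^i:=z^i-x^i$ and $y^i(t):=x^i+tv^i$. Let $v$ and $y(t)$ be their averages with weights $\lambda_1,\lambda_2$. By (7),

$$\nabla^2f(y(t))[v,v]\le2\sum_{i=1}^2\lambda_i^2\,\nabla^2f(y(t))[v^i,v^i]\le2\sum_{i=1}^2\lambda_i\,\nabla^2f(y^i(t))[v^i,v^i].$$

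Multiply by $1-t$, integrate, and use Taylor's formula

$$D_f(x+v,x)=\int_0^1(1-t)\,\nabla^2f(x+tv)[v,v]\,dt. \tag{9}$$

This proves the claim. ■

For $N$ points the same argument gives the factor $N$. A second use of hyperplanes removes this dependence.

**Proof of Theorem 3.** Let $\bar z:=\sum_i\lambda_iz^i$ and $\bar x:=\sum_i\lambda_ix^i$. We may assume that $\bar z\ne\bar x$, so that $a:=\nabla f(\bar z)-\nabla f(\bar x)\ne0$. Let $H$ be the hyperplane through $\bar z$ with normal $a$.

The vector $\lambda$ belongs to the polytope

$$\Big\{\mu\in R^N\ \Big|\ \mu\ge0,\ \ \sum_i\mu_i=1,\ \ \sum_i\mu_i\langle a,z^i-\bar z\rangle=0\Big\}.$$

There are only two equality constraints, so each vertex has at most two nonzero coordinates. Write $\lambda=\sum_j\gamma_j\mu^j$ as a convex combination of vertices, and put

$$\hat z^j:=\sum_i\mu_i^jz^i\in H\cap S,\qquad \hat x^j:=\sum_i\mu_i^jx^i\in S.$$

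Using (6), the convexity of $d_H^f$ and Proposition 5, we obtain

$$\begin{aligned}
D_f(\bar z,\bar x)=d_H^f(\bar x)&\le\sum_j\gamma_j\,d_H^f(\hat x^j)\le\sum_j\gamma_j\,D_f(\hat z^j,\hat x^j)\\
&\le2\sum_{i,j}\gamma_j\mu_i^j\,D_f(z^i,x^i)=2\sum_i\lambda_iD_f(z^i,x^i).
\end{aligned}$$

The remaining assertions are in Proposition 4. ■

**Corollary 6** *If $f$ has convex set distances, then there is a convex function $\widehat D$ on $S\times S$ with $\widehat D\le D_f\le2\widehat D$.*

**Proof.** Take the convex envelope of $D_f$. Its value at $(z,x)$ is the infimum of $\sum_i\lambda_iD_f(z^i,x^i)$ over all representations of $(z,x)$ as a convex combination. ■

## 3 A Criterion for Convex Set Distances

The function $f$ is *Legendre* if $\|\nabla f(x)\|\to\infty$ whenever $x\in S$ tends to a boundary point of $S$. For such a function, every $x\in S$ has a unique Bregman projection onto every closed convex set that meets $S$, and this projection lies in $S$ [2, Theorem 3.12].

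For any $h\in C^3(S)$, convex or not, define $D_h$ by (1) and put

$$B_h=B_h(z,x;p,q):=\frac{d^2}{ds^2}\Big|_{s=0}D_h(z+sp,x+sq).$$

This expression is linear in $h$. Whenever it appears we use the abbreviations

$$v:=z-x,\qquad w:=p-q.$$

Differentiation gives

$$B_h=\nabla^2h(z)[p,p]-\nabla^2h(x)[q,q]-2\nabla^2h(x)[q,w]-\nabla^3h(x)[v,q,q]. \tag{10}$$

Joint convexity of $D_h$ means that $B_h\ge0$ for all arguments. The next theorem shows that convexity of set distances amounts to the same inequality under one linear constraint on $p$.

**Theorem 7** *Let $f\in C^2(S)$ be Legendre with positive definite Hessian. Suppose that $f=h+u$, where $h\in C^3(S)$ and $D_u$ is jointly convex. If $B_h(z,x;p,q)\ge0$ for all $z,x\in S$ and $p,q\in R^n$ satisfying*

$$\langle\nabla f(z)-\nabla f(x),p\rangle=0, \tag{11}$$

*then $f$ has convex set distances. When $u=0$, this condition is also necessary.*

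**Proof.** Replacing $\Omega$ by its closure does not change (2), so let $\Omega$ be closed. Write $d:=d_\Omega^f$ and $P:=P_\Omega^f$. Fix $x\in S$ and put $z:=P(x)$. For $z'=P(x')$, adding two instances of (6) gives

$$\langle\nabla f(z')-\nabla f(z),z'-z\rangle\le\|\nabla f(x')-\nabla f(x)\|\,\|z'-z\|.$$

Since $f$ is convex and its Hessian is positive definite near $z$, the left-hand side is at least $c\,\|z'-z\|\min\{1,\|z'-z\|\}$, with $c>0$ independent of $z'$. Hence $\|P(x')-z\|=O(\|x'-x\|)$ as $x'\to x$. In particular, $d$ is continuous.

Fix $q$. For small $s>0$ write $P(x\pm sq)=z^s\pm sp^s$. Then $z^s\in\Omega\cap S$, $z^s\to z$, and $p^s$ is bounded. Choose a sequence $s\to0$ along which $p^s$ converges to some $p$. By (6),

$$\mp\langle\nabla f(z^s\pm sp^s)-\nabla f(x\pm sq),p^s\rangle\ge0$$

for both choices of sign, so $p$ satisfies (11). Moreover,

$$\begin{aligned}
&d(x+sq)+d(x-sq)-2d(x)\\
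&\qquad\ge D_f(z^s+sp^s,x+sq)+D_f(z^s-sp^s,x-sq)-2D_f(z^s,x).
\end{aligned}$$

The contribution of $u$ to the right-hand side is nonnegative, and $D_h$ is of class $C^2$. Therefore

$$\limsup_{s\to0}\frac{d(x+sq)+d(x-sq)-2d(x)}{s^2}\ge B_h(z,x;p,q)\ge0. \tag{12}$$

A continuous function with this property is convex on every segment. Otherwise, after adding a suitable affine function and a small positive multiple of the squared parameter, it would have an interior maximum at which the upper limit in (12) is positive.

For necessity, assume (11) and let $\Omega:=\{z+sp\mid s\in R\}$. For small $s$ we have $d_\Omega^f(x+sq)\le D_f(z+sp,x+sq)$, with equality at $s=0$ by (6). Convexity of $d_\Omega^f$ then gives $B_f\ge0$. ■

**Remark 8** For $f\in C^4(S)$, the limit $z\to x$ of this criterion says that $\langle(\nabla^2f(\cdot))^{-1}\xi,\xi\rangle$ is concave along lines orthogonal to $\xi$. This is the weak form of the condition of Ma, Trudinger and Wang [12] for the transport cost $f^*(y-y')$; see Khan and Zhang [10] for such costs. Dropping the orthogonality gives the nonnegative cross-curvature of Kim and McCann [11]. Their study of product costs suggested Theorem 13 below. We use no result from optimal transport in the proofs.

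## 4 The Ball Case

In this section $S$ is the open Euclidean unit ball.

**Theorem 9** *For every $n\ge1$ and every $\kappa<2$ there is an infinitely differentiable Legendre function $f$ on the open unit ball of $R^n$ that has convex set distances and satisfies $\kappa(f)>\kappa$.*

We add a small multiple of a function with jointly convex Bregman distance to a function of $x_1$ alone. Away from the boundary, the constraint (11) nearly excludes the directions in which joint convexity fails. Near the boundary, the small summand dominates. The two lemmas below provide the necessary estimates.

Put

$$\rho(x):=\tfrac12(1-\|x\|^2),\qquad u:=\rho\log\rho-11\rho. \tag{13}$$

Then $\nabla u(x)=(10-\log\rho(x))\,x$ and $\nabla^2u(x)=(10-\log\rho(x))I+xx^T/\rho(x)$, so $u$ is Legendre.

**Lemma 10** *For all $z,x\in S$ and $p,q\in R^n$,*

$$B_u\ge\frac{\|v\|^2\|q\|^2}{2\rho(x)}, \tag{14}$$

$$|\langle\nabla u(z)-\nabla u(x),p\rangle|\le4\big(10-\log\rho(x)\big)\sqrt{B_u}. \tag{15}$$

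**Proof.** Set

$$\alpha:=\rho(z),\quad\beta:=\rho(x),\quad r:=\frac\alpha\beta,\quad l:=\log r,\quad A:=\frac{\langle z,p\rangle}\alpha,\quad E:=\frac{\langle x,q\rangle}\beta.$$

Note that $0<\alpha,\beta\le1/2$. Since $\langle\nabla\rho(x),v\rangle=\alpha-\beta+\|v\|^2/2$,

$$D_u(z,x)=\alpha\log(\alpha/\beta)-\alpha+\beta+\tfrac12(10-\log\beta)\|v\|^2.$$

Differentiating twice along $(p,q)$ gives

$$B_u=\alpha(A-E)^2+\frac12\Big(E^2+\frac{\|q\|^2}\beta\Big)\|v\|^2+2E\langle v,w\rangle+10\|w\|^2+W,$$

where

$$W:=(r-1)\|q\|^2-l\|p\|^2-(\log\beta)\|w\|^2.$$

If $l\ge0$, substitute $p=q+w$ and use $r-1-l\ge l^2/2$ to get

$$W=(r-1-l)\|q\|^2-2l\langle q,w\rangle-(\log\alpha)\|w\|^2\ge\tfrac14l^2\|q\|^2-4\|w\|^2.$$

If $l<0$, substitute $q=p-w$ and use $r-1-l\ge(1-r)^2/2$ to get

$$W=(r-1-l)\|p\|^2+2(1-r)\langle p,w\rangle+(r-1-\log\beta)\|w\|^2\ge-3\|w\|^2.$$

Also $\frac14E^2\|v\|^2+2E\langle v,w\rangle\ge-4\|w\|^2$. With $l_+:=\max\{l,0\}$, these estimates yield

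$$B_u\ge\alpha(A-E)^2+\tfrac14l_+^2\|q\|^2+\tfrac14E^2\|v\|^2+\frac{\|v\|^2\|q\|^2}{2\beta}+\|w\|^2. \tag{16}$$

This proves (14).

For (15), write $b:=\sqrt{B_u}$ and observe that

$$\langle\nabla u(z)-\nabla u(x),p\rangle=(10-\log\beta)\langle v,p\rangle-l\langle z,p\rangle. \tag{17}$$

By (16), $|\langle v,p\rangle|\le\|v\|\|q\|+2\|w\|\le3b$.

If $l\ge0$, then $l\le-\log\beta$, and

$$|l\langle z,p\rangle|\le l\|q\|+l\|w\|\le(2-\log\beta)\,b.$$

If $l<0$, then $|l|\sqrt\alpha\le|l|\sqrt r\le1$ and $|l|\alpha=\beta r|l|\le\beta-\alpha\le\|v\|$. Hence

$$|l\langle z,p\rangle|=|l|\alpha|A|\le\sqrt\alpha\,|A-E|+\|v\||E|\le3b.$$

In both cases (17) gives (15). ■

For $0<\eta<1$, let $g(t):=1+\sqrt{t^2+\eta^2}$ and choose $\varphi:R\to R$ with $\varphi''=1/g$. We also write $\varphi$ for the function $x\mapsto\varphi(x_1)$ on $S$.

**Lemma 11** *There is a constant $C_0>0$, depending only on $\eta$, such that*

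$$B_\varphi\ge-C_0\,v_1^2\min\{p_1^2,q_1^2\}\qquad\text{for all }z,x\in S\text{ and }p,q\in R^n. \tag{18}$$

**Proof.** By (10),

$$B_\varphi=\frac{p_1^2}{g(z_1)}-\frac{2p_1q_1}{g(x_1)}+\frac{Mq_1^2}{g(x_1)^2},\qquad M:=g(x_1)+g'(x_1)v_1=1+\frac{x_1z_1+\eta^2}{\sqrt{x_1^2+\eta^2}}.$$

The function $M$ is positive on $[-1,1]^2$. Thus both diagonal coefficients of this quadratic form are bounded below by a positive constant. Its determinant is

$$\frac{M-g(z_1)}{g(z_1)g(x_1)^2},$$

which is $O(v_1^2)$ by Taylor's formula. Completing the square in $q_1$ gives the bound with $p_1^2$, and completing it in $p_1$ gives the bound with $q_1^2$. ■

**Proof of Theorem 9.** For $\varepsilon>0$, the function

$$f(x):=\varphi(x_1)+\varepsilon u(x) \tag{19}$$

is smooth and Legendre, and its Hessian is positive definite. We claim that, for all sufficiently small $\varepsilon$, condition (11) implies

$$B_f\ge\frac\varepsilon2B_u\ge\frac\varepsilon2\|v\|^2\|q\|^2. \tag{20}$$

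The second inequality follows from (14). For the first we distinguish two cases.

If $\rho(x)\le\varepsilon/(4C_0)$, then (18) and (14) give

$$B_\varphi\ge-2C_0\rho(x)B_u\ge-\frac\varepsilon2B_u.$$

Suppose that $\rho(x)>\varepsilon/(4C_0)$. Since $\varphi''\ge1/3$ on $[-1,1]$, (11) and (15) give

$$\tfrac13|v_1p_1|\le\big|(\varphi'(z_1)-\varphi'(x_1))p_1\big|\le4\varepsilon\Big(10+\log\frac{4C_0}\varepsilon\Big)\sqrt{B_u}.$$

By (18),

$$B_\varphi\ge-144\,C_0\,\varepsilon^2\Big(10+\log\frac{4C_0}\varepsilon\Big)^2B_u\ge-\frac\varepsilon2B_u$$

once $\varepsilon$ is small enough. This proves (20). By Theorem 7, applied with $h=f$, the function $f$ has convex set distances.

Let $e^1$ be the first coordinate vector. Apply (5) with equal weights to $x^\pm:=\pm(1-\eta)e^1$ and $z^\pm:=x^\pm+se^1$. Dividing by $s^2$ and letting $s\to0$ gives

$$\kappa(f)\ge\frac{\partial_1^2f(0)}{\partial_1^2f((1-\eta)e^1)}.$$

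As $\varepsilon\to0$, the right-hand side tends to $g(1-\eta)/g(0)>(2-\eta)/(1+\eta)$. It remains to choose first $\eta$ and then $\varepsilon$ small enough. ■

**Remark 12** The axioms for a *Bregman function* in [8, Chapter 2] include conditions at the boundary of the zone. Pauwels [13] showed that a Legendre function which is continuous on a compact domain can satisfy them only if that domain is a polytope. However, the restriction of (19) to a slightly smaller concentric ball is smooth and strongly convex up to the boundary, so it satisfies these axioms. It retains convex set distances and the lower bound on $\kappa(f)$. The factor $2$ is therefore sharp for Bregman functions as well.

## 5 The Jointly Convex Case

We now identify situations in which convex set distances force $\kappa(f)=1$.

**Theorem 13** *Let $f(y,x)=f_1(y)+f_2(x)$ be a Legendre function on $S_1\times S_2$, where both factors have positive dimension. Then $f$ has convex set distances if and only if $D_f$ is jointly convex.*

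This covers all separable Legendre functions of at least two variables.

**Theorem 14** *Let $S$ be the zone of at least one Legendre function with convex set distances. Then every such function on $S$ has a jointly convex Bregman distance if and only if $S$ contains a line.*

For example, on the positive orthant of $R^n$ with $n\ge2$, the two properties are equivalent for separable Legendre functions but not for general ones. We begin with the effect of a line in the zone.

**Lemma 15** *Let $f$ have convex set distances. Then $\nabla^2f$ is constant along every line contained in $S$. If there is such a line, an invertible affine change of variables brings $f$ to the form $f_0(x_1,\dots,x_{n-1})+x_n^2/2$ on a zone $S_0\times R$.*

**Proof.** Let $x,y$ lie on a line in $S$. For each $0<\theta<1$ there is a point $z$ on this line with $y=\theta x+(1-\theta)z$. Letting $\theta\to1$ in (7) gives $\nabla^2f(y)\preceq\nabla^2f(x)$. Equality follows by symmetry.

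Take the line parallel to the last coordinate vector $e^n$. Since $S$ is open and convex, $S=S_0\times R$. The map

$$x\mapsto\nabla f(x+e^n)-\nabla f(x)=\nabla^2f(x)e^n$$

has zero Jacobian, so it equals a constant vector $c$, and $c_n>0$. Hence $\partial_nf(x)=\langle c,x\rangle+c_0$ for some $c_0$. It follows that $f(x)-(\langle c,x\rangle+c_0)^2/(2c_n)$ is independent of $x_n$. Use $(\langle c,x\rangle+c_0)/\sqrt{c_n}$ as the last coordinate. ■

**Proof of Theorem 13.** Joint convexity is sufficient, since partial minimization over a convex set preserves convexity.

Conversely, let $f$ have convex set distances. The gradient of $f_1$ is unbounded. If $S_1$ has a boundary point, this follows from the Legendre property. Otherwise Lemma 15 shows that $f_1$ is a strictly convex quadratic function.

Take points $z\pm p$ and $x\pm q$ in $S_2$, and fix $y^0\in S_1$. Choose $y\in S_1$ so that $a:=\nabla f_1(y^0)-\nabla f_1(y)$ has large norm, and put

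$$e:=-\langle\nabla f_2(z)-\nabla f_2(x),p\rangle\,\frac a{\|a\|^2}.$$

Then $e\to0$ as $\|a\|\to\infty$, so we may assume that $y^0\pm e\in S_1$.

Let $\Omega$ be the segment with endpoints $(y^0+e,z+p)$ and $(y^0-e,z-p)$. By (6) and the choice of $e$,

$$d_\Omega^f(y,x)=D_{f_1}(y^0,y)+D_{f_2}(z,x).$$

On the other hand,

$$d_\Omega^f(y,x\pm q)\le D_{f_1}(y^0\pm e,y)+D_{f_2}(z\pm p,x\pm q).$$

The convexity of $d_\Omega^f$ therefore gives

$$\begin{aligned}
2D_{f_2}(z,x)\le{}&D_{f_2}(z+p,x+q)+D_{f_2}(z-p,x-q)\\
&+f_1(y^0+e)+f_1(y^0-e)-2f_1(y^0).
\end{aligned}$$

Letting $\|a\|\to\infty$ shows that the continuous function $D_{f_2}$ is midpoint convex, hence convex. The same argument applies to $D_{f_1}$. ■

**Proof of Theorem 14.** All the properties involved are invariant under invertible affine changes of variables. If $S$ contains a line, the conclusion follows from Lemma 15 and Theorem 13. For $n=1$, the lemma already says that $f$ is quadratic.

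Suppose that $S$ contains no line, and let $u$ be a Legendre function on $S$ with convex set distances. If $D_u$ is not jointly convex, we are done. Assume that it is. By Proposition 4, $u\in C^2(S)$. We shall perturb $u$.

*Step 1: An auxiliary function.* The linear functionals that are bounded below on $S$ span the dual space, because $S$ contains no line. We may therefore assume that $S\subseteq(1,\infty)^n$. Let $\ell$ run through the functionals $x_i+x_j$, $i\le j$, and put

$$h_0(x):=\|x\|^2+\sum_\ell\ell(x)\log\ell(x).$$

Then

$$B_{h_0}=2\|w\|^2+\sum_\ell\frac{N_\ell^2}{\ell(z)\ell(x)^2}, \tag{21}$$

where

$$N_\ell:=\ell(x)\ell(w)-\ell(v)\ell(q)=\ell(z)\ell(w)-\ell(v)\ell(p).$$

If $\ell(v)\ell(q)=0$ for all $\ell$, then $vq^T+qv^T=0$, so $v=0$ or $q=0$. By compactness and homogeneity, $\sum_\ell\ell(v)^2\ell(q)^2\ge c\|v\|^2\|q\|^2$ for some $c>0$.

Fix concentric closed balls $U\subset U'\subset S$ of radii $\delta$ and $2\delta$. The two expressions for $N_\ell$ now give

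$$\begin{aligned}
\|v\|^2\|q\|^2&\le C(1+\|v\|)\,B_{h_0}&&\text{if }x\in U',\\
\|v\|^2\|p\|^2&\le C(1+\|v\|)^2B_{h_0}&&\text{if }z\in U'.
\end{aligned} \tag{22}$$

*Step 2: The perturbation.* Let $\chi$ be a smooth function supported in $U$, with $0\le\chi\le1$, that equals $1$ near a nondegenerate closed segment $J$ parallel to $e^1$. Set

$$\psi(x):=T\varepsilon^4\chi(x)\cos(x_1/\varepsilon),\qquad h:=h_0+\tfrac12\Lambda x_1^2+\psi,\qquad f:=h+u.$$

The positive parameters will be chosen in the order $T,\Lambda,\varepsilon$, with $\varepsilon\le1$ and $T\varepsilon\le1$. Constants denoted by $C$ do not depend on them.

The derivatives of $\psi$ of order at most three are bounded by $CT\varepsilon$, and

$$|\nabla^4\psi[v,v,q,q]|\le Tv_1^2q_1^2+CT\varepsilon\|v\|^2\|q\|^2. \tag{23}$$

For small $\varepsilon$ the Hessian of $f$ is positive definite. Since $h$ is smooth near $\operatorname{cl}S$, the function $f$ is Legendre.

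*Step 3: The set distances are convex.* Assume (11). If neither $x$ nor $z$ lies in $U$, then $B_\psi=0$ by (10), and so $B_h\ge0$.

Suppose that one of them lies in $U$ and that $\|v\|\ge\delta$. In formula (10) for $B_\psi$, the first term vanishes unless $z\in U$, and in that case (22) gives $\|p\|^2\le CB_{h_0}$. The other terms vanish unless $x\in U$, and in that case (21) and (22) give $(1+\|v\|)\|q\|^2+\|w\|^2\le CB_{h_0}$. Thus $|B_\psi|\le CT\varepsilon B_{h_0}$, and $B_h\ge0$ for small $\varepsilon$.

In the remaining case, $x,z\in U'$ and $\|v\|<\delta$. Rewrite (10) as

$$\begin{aligned}
B_\psi={}&\nabla^2\psi(z)[w,w]+2\big(\nabla^2\psi(z)-\nabla^2\psi(x)\big)[q,w]\\
&+\big(\nabla^2\psi(z)-\nabla^2\psi(x)-\nabla^3\psi(x)[v]\big)[q,q].
\end{aligned}$$

Taylor's formula and (21)–(23) give

$$B_\psi\ge-\tfrac12Tv_1^2q_1^2-CT\varepsilon B_{h_0}\ge-Tv_1^2p_1^2-T\delta^2w_1^2-CT\varepsilon B_{h_0}.$$

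The Hessian of $u+h_0+\psi$ is bounded by $C$ on $U'$. Hence (11) and (22) imply

$$\Lambda|v_1p_1|\le C\|v\|\|p\|\le C\sqrt{B_{h_0}}.$$

Consequently,

$$B_h\ge\big(1-CT\Lambda^{-2}-CT\varepsilon\big)B_{h_0}+(\Lambda-T\delta^2)\,w_1^2.$$

For any given $T$, this is nonnegative when $\Lambda$ is large and $\varepsilon$ is small. By Theorem 7, $f$ has convex set distances.

*Step 4: Joint convexity fails.* If a $C^2$ function $F$ has jointly convex Bregman distance, then

$$\partial_1^2F(x)=\lim_{s\to0}2s^{-2}D_F(x+se^1,x)$$

is convex in $x$. Apply this to $F=u+h_0$ on the line through $J$, parametrized by $t=x_1$. The second distributional derivative of $\partial_1^2F$ along this line is a nonnegative measure $\mu$. The number $\mu(J)$ is finite and independent of $T,\Lambda,\varepsilon$.

If $D_f$ were jointly convex, then $\mu+T\cos(t/\varepsilon)\,dt$ would also be nonnegative on $J$. This would give

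$$\mu(J)\ge T\int_J\max\{-\cos(t/\varepsilon),0\}\,dt.$$

As $\varepsilon\to0$, the right-hand side tends to $T|J|/\pi$, where $|J|$ is the length of $J$. Choose $T>\pi\mu(J)/|J|$, then $\Lambda$ as in Step 3, and finally $\varepsilon$ sufficiently small. The resulting function has convex set distances, and its Bregman distance is not jointly convex. ■

## 6 Steered Projections in Strictly Convex Zones

The convergence theorem of [7] also assumes that the iterates are bounded and remain in the zone. We show that, for inconsistent problems and small parameters, both assumptions hold on bounded strictly convex zones. This applies in particular to the functions (19).

As in [7], a sequence of positive numbers $\{\sigma_k\}_{k\ge0}$ is *$m$-steering* if $\sigma_k\to0$, $\sum_k\sigma_k=\infty$, and $\sigma_{km+j}/\sigma_{km}\to1$ for $1\le j\le m-1$. Such a sequence satisfies $\sum_k\sigma_{km}=\infty$ [7, Proposition 4].

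**Theorem 16** *Let $f$ be a Legendre function with convex set distances on a bounded zone $S$ whose boundary contains no nondegenerate segment. Let $Q_0,\dots,Q_{m-1}$ be closed convex sets, each meeting $S$, with empty intersection. Put $d:=\sum_id_{Q_i}^f$.*

*For every $x^0\in S$ and every $m$-steering sequence $\{\sigma_k\}$ there is $\tau_0>0$ with the following property. If (3) is run with the parameters $\tau\sigma_k$, where $0<\tau\le\tau_0$, then the iterates remain in a compact subset of $S$ and $d(x^k)\to\min_Sd$.*

*For the functions constructed in Theorem 9, the minimizer is unique and the iterates converge to it.*

**Proof.** The convex function $d_{Q_i}^f$ is touched from above at $x$ by the differentiable function $D_f(P_{Q_i}^f(x),\cdot)$. It is therefore differentiable, hence continuously differentiable, with

$$\nabla d_{Q_i}^f(x)=\nabla^2f(x)\big(x-P_{Q_i}^f(x)\big).$$

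We first show that $d$ tends to infinity at the boundary. By (7) and (9),

$$0\le D_f(z,x^0)\le\nabla^2f(x^0)[z-x^0,z-x^0],$$

so $f$ is bounded on $S$. Let $y^\nu\in S$ tend to $y\in\operatorname{bd}S$, and choose $i$ with $y\notin Q_i$. Any subsequence has a further subsequence along which $\nabla f(y^\nu)/\|\nabla f(y^\nu)\|$ tends to a unit vector $e$.

Monotonicity of $\nabla f$ and the Legendre property give $\langle e,y-z\rangle\ge0$ for $z\in\operatorname{cl}S$. Since the boundary contains no segment, the inequality is strict for $z\ne y$. Thus $\langle e,y-z\rangle$ has a positive lower bound on the compact set $Q_i\cap\operatorname{cl}S$. By (1), $d_{Q_i}^f(y^\nu)\to\infty$. Hence $d$ has compact sublevel sets in $S$ and attains its minimum $d_*$.

The descent argument follows [7, Section 2], with estimates that are uniform in $\tau$. Put $b_0:=d(x^0)+1$ and $\Sigma:=\{d\le b_0\}$. The gradients $\nabla d_{Q_i}^f$ are bounded and uniformly continuous on a compact convex neighborhood of $\Sigma$ in $S$. If $k$ is large, $0<\tau\le1$ and $x^{km}\in\Sigma$, then the next $m$ iterates remain in this neighborhood, within $O(\sigma_{km})$ of $x^{km}$. Moreover,

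$$x^{(k+1)m}=x^{km}-\tau\sigma_{km}\big(\nabla d(x^{km})+o(1)\big).$$

The mean value theorem gives

$$d(x^{(k+1)m})=d(x^{km})-\tau\sigma_{km}\big(\|\nabla d(x^{km})\|^2+o(1)\big). \tag{24}$$

Both error terms tend to zero as $k\to\infty$, uniformly in $\tau$ and in $x^{km}\in\Sigma$.

Let $d_*<b\le b_0$. By convexity and compactness, $\|\nabla d\|$ has a positive lower bound on $\{(d_*+b)/2\le d\le b_0\}$. By (24), there are $c_b>0$ and $k_b$, independent of $\tau$, such that for $k\ge k_b$:

- a cycle starting in this set lowers $d$ by at least $c_b\tau\sigma_{km}$;
- a cycle starting with $d<(d_*+b)/2$ ends with $d\le b$.

Choose $\tau_0\le1$ so small that, for $\tau\le\tau_0$, the first $k_{b_0}$ cycles remain in $\Sigma$, which is a neighborhood of $x^0$. The two properties with $b=b_0$ show that every later cycle also starts in $\Sigma$. Since $\sum_k\sigma_{km}=\infty$, the same properties give $d(x^{km})\le b$ eventually, for each $b>d_*$. The displacement within a cycle tends to zero, so $d(x^k)\to d_*$.

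Finally, let $f$ be one of the functions (19). If $d$ had two minimizers, each $d_{Q_i}^f$ would be affine on the segment joining them. The midpoint $x$ of this segment lies outside some $Q_i$. By (12) and (20), the upper second symmetric derivative of $d_{Q_i}^f$ at $x$ along the segment is positive, a contradiction. The minimizer is thus unique, and compactness gives convergence of the iterates. ■

**Remark 17** Some assumption on the zone is needed. Take $f(x)=x_1\log x_1+x_2\log x_2$ on the positive quadrant, the lines $x_1+x_2=1$ and $x_1+x_2=2$, and $x^0=(10,1)$. A step of (3) for the line $x_1+x_2=b$ adds $\sigma_k\big(b/(x_1+x_2)-1\big)$ to both coordinates. While the iterates remain positive, $x_1-x_2=9$, and each step lowers $x_2$ by at least $7\sigma_k/9$. They therefore leave the zone for every steering sequence.

We do not know the largest Jensen constant of a Legendre function with convex set distances on the positive orthant of $R^n$ for $n\ge2$. Theorems 3 and 14 place the supremum in $(1,2]$.
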